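# Obstructions to closed-form geodesics on secant varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesics of partially symmetric rank-1 tensors are elementary functions, in the Euclidean geometry and in all its warped variants. We investigate higher ranks. Let $Y$ be the $r$th secant variety of an irreducible cone with Zariski dense real points, and assume that $Y$ is not a linear space. If $r\ge2$ and a general tangential projection from $r-1$ points has a generically finite Gauss map, we show that almost no geodesic of $Y$, as a function of time, can be built from algebraic functions, solutions of linear differential equations, abelian functions, and Painlevé transcendents. If $r\ge3$, then without the condition on the Gauss map, almost no geodesic is Liouvillian and the Euclidean geodesic flow is not meromorphically Liouville integrable. Consequently, a secant variety of a Segre–Veronese variety has Liouvillian geodesics if and only if $r=1$ or it fills the space of tensors.

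## 1. Introduction

The $r$th *secant variety* of a cone $X\subset\mathbb C^N$ is the Zariski closure
$$\sigma_r(X):=\overline{\{x_1+\dots+x_r\mid x_i\in X\}}.$$
Special cases include the matrices and the symmetric matrices of rank at most $r$. More generally, if $X$ is the Segre–Veronese cone
$$\{u_1^{\otimes k_1}\otimes\dots\otimes u_d^{\otimes k_d}\mid u_i\in\mathbb C^{n_i}\},$$
we obtain the partially symmetric tensors of border rank at most $r$. The real smooth loci of these varieties are the search spaces of low-rank approximation, and their geodesics are the natural curves along which to optimize, interpolate, and average.

Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven [7] computed the geodesics of Segre–Veronese manifolds, which is the case $r=1$, in a family of $\alpha$-warped geometries containing the Euclidean one. They observed how little is known about the Riemannian geometry of higher secant varieties. This paper asks whether formulas like theirs can exist for $r\ge2$, possibly with more advanced special functions.

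### 1.1. Closed forms for geodesics

Explicit geodesics in higher rank have been obtained by replacing the embedded metric with a quotient metric, for example for positive semidefinite matrices [12] and for tensors of small rank [6].

On the negative side, Wang and Lim [17] proved that the logarithmic map of most Stiefel manifolds is not Liouvillian; there, the exponential map is elementary. Waters [18] applied differential Galois theory to geodesics on certain algebraic surfaces, and Jaoui [8] established a model-theoretic form of non-integrability for compact algebraic manifolds of negative curvature. See [4] for a recent algebraic study of geodesics.

Our notion of a closed form enlarges the classical functions of Painlevé and Umemura [14, 16]. It permits any finite succession of algebraic differential equations whose only movable singularities are poles.

### 1.2. Contributions

Let $X$ be an irreducible cone with Zariski dense real points, and assume that $\sigma_r(X)$ is not a linear space. The inner product on $\mathbb R^N$ is arbitrary, and the dimension of $\sigma_r(X)$ need not be known.

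Our main contribution is Theorem 4.1. If $r\ge2$ and the Gauss condition of Definition 2.1 holds, then for every $\alpha>0$ and almost every initial condition, $t\mapsto\exp_x(tv)$ has no closed form. The Gauss condition is weaker than the standard criterion for generic identifiability.

Theorem 5.1 dispenses with this condition for $r\ge3$. It excludes the smaller class of Liouvillian formulas, and it also excludes meromorphic Liouville integrability in the Euclidean geometry. Together, the two theorems determine exactly which secant varieties of Segre–Veronese varieties have Liouvillian geodesics (Theorem 6.1).

The idea behind Theorem 4.1 is as follows. In a closed formula, the innermost singularities are located by single-valued functions, so analytic continuation cannot move them. We follow a geodesic, in complex time, around a near encounter with the points of lower rank, and show that its singularities drift.

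### 1.3. Outline

The next section describes the geometry of secant varieties and the monodromy of their geodesics. Closed forms are defined in Section 3. The main theorem is proved in Section 4, and integrability is treated in Section 5. Thereafter, in Section 6, we specialize to Segre–Veronese varieties. Three technical lemmas are proved in the appendix.

### Notation

The inner product of $\mathbb R^N$ is extended to a complex *bilinear* form $\langle\cdot,\cdot\rangle$, to which orthogonality and gradients refer. The Hermitian norm is $\|\cdot\|$. Derivatives of curves with respect to $t$ are denoted by primes. Holomorphic vector fields act on functions as derivations. For a symmetric bilinear map we abbreviate $\mathrm{II}(u):=\mathrm{II}(u,u)$.

## 2. $\alpha$-warped geometries for secant varieties

Until Section 6, $X\subset\mathbb C^N$ is an irreducible algebraic cone with Zariski dense real points, $r\ge2$, and $Y=\sigma_r(X)$ is not a linear space.

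### 2.1. Warped geometries of cones

Let $Y^\circ$ be the Zariski open set of smooth points of $Y$ whose tangent space is nondegenerate for $\langle\cdot,\cdot\rangle$. It contains all real smooth points. The Euclidean geodesic equation
$$\gamma''\perp\mathrm T_\gamma Y$$
defines an algebraic Hamiltonian vector field on $\mathrm TY^\circ$, so geodesics make sense in complex time.

The $\alpha$-warped metric of [7] multiplies lengths in the directions orthogonal to the radius by $\alpha>0$. Let $c$ be a unit speed geodesic in the intersection of the real smooth locus with the unit sphere. The cone over $c$ is flat and totally geodesic. Hence, as in [7, Section 3], the warped geodesic with initial point $\lambda c(0)$ and velocity $\dot\lambda c(0)+\lambda\nu c'(0)$, where $\lambda,\nu>0$, is
$$\gamma_\alpha(t)=|\zeta_\alpha(t)|\;c\big(\alpha^{-1}\arg\zeta_\alpha(t)\big),\qquad \zeta_\alpha(t)=\lambda+t(\dot\lambda+\mathrm i\alpha\lambda\nu).$$
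In particular,
$$\gamma_1(t)=\rho(t)\,\gamma_\alpha(a(t))\tag{2.1}$$
for elementary functions $\rho$ and $a$ with $a(0)=0$ and $a'(0)=1$.

### 2.2. Terracini lines

Let $x_1,\dots,x_r\in X$ be general, $T_i:=\mathrm T_{x_i}X$, and $T:=T_1+\dots+T_r$. For nonzero scalars $\lambda_i$, the addition map $X^r\to Y$ has constant rank near $(\lambda_1x_1,\dots,\lambda_rx_r)$. Its image there is a smooth branch of $Y$ with tangent space $T$. This is Terracini's lemma.

For $u=\sum u_i$ with $u_i\in T_i$, let $\mathrm{II}_i(u)$ be the component in $T^\perp$ of the second fundamental form of $X$ at $x_i$, evaluated on $u_i$. Differentiating a sum of curves twice shows that the second fundamental form of $Y$ at $\sum\lambda_ix_i$ is
$$\sum_{i=1}^r\lambda_i^{-1}\mathrm{II}_i.\tag{2.2}$$
As the $\lambda_i$ are arbitrary, each $\mathrm{II}_i(u)$ depends only on $u$. The kernel of $\mathrm{II}_i$ contains $x_i$ and every $T_j$ with $j\ne i$.

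Since $Y$ is not linear, symmetry gives $\mathrm{II}_i\ne0$ for all $i$. Moreover, $x_i\notin\sum_{j\ne i}T_j$. Otherwise this subspace of $T$ would contain $X$, and hence equal $Y$.

**Definition 2.1** (Gauss condition). The pair $(X,r)$ satisfies the *Gauss condition* if, for general $x_1,\dots,x_r$,
$$\ker\mathrm{II}_r=T_1+\dots+T_{r-1}+\mathbb Cx_r.$$

Equivalently, the projection of $X$ from $T_1+\dots+T_{r-1}$, viewed as a projective variety, has a generically finite Gauss map. Indeed, $\mathrm{II}_r$ is its second fundamental form. The condition therefore holds if $X$ is not *$r$-tangentially weakly defective*, that is, if the $[x_i]$ are isolated among the points whose tangent space lies in $T$. This identifiability criterion [3] has been verified for large families of tensors; see [2].

We will use configurations in which two of the $x_i$ are complex conjugates and the others are real. They are Zariski dense in $X^r$, because they contain a totally real submanifold of maximal dimension. For such a configuration, $T$ is real, and the forms $\mathrm{II}_i$ of the two conjugate points are conjugate.

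### 2.3. Monodromy

A line $\ell(t)=\sum\lambda_i(t)x_i$, with affine functions $\lambda_i$, is a geodesic. Label the nearby geodesics by holomorphic coordinates $(p,q)\in T\times T$ such that, to first order, $\gamma(t)=\ell(t)+p+tq$. Continuation along a loop that avoids the zeros of the $\lambda_i$ defines a symplectic germ $g$ on the space of geodesics.

**Lemma 2.2** (Monodromy). *We have*
$$g(p,q)=(p,q)+(-\partial_qh,\partial_ph)+O(\|(p,q)\|^4),$$
*where*
$$h=\frac12\oint\langle f',f'\rangle\,\mathrm dt\quad\text{and}\quad f(t)=\sum_i\frac{\mathrm{II}_i(p+tq)}{2\lambda_i(t)}.$$

*Proof.* Write $\gamma=\ell+u+\Phi(t,u)$ with $u\in T$ and $\Phi\in T^\perp$. By (2.2), $\Phi=\sum\mathrm{II}_i(u)/(2\lambda_i)+O(\|u\|^3)$. The geodesic equation reads
$$u''=-(\partial_u\Phi)^{\mathsf T}\tfrac{\mathrm d^2}{\mathrm dt^2}\Phi(t,u).$$
Up to terms of order four, the right side is $-(\partial_pf)^{\mathsf T}f''$. The increments of $q$ and $p$ along the loop are $\oint u''\,\mathrm dt$ and $-\oint tu''\,\mathrm dt$. Since $\partial_qf=t\,\partial_pf$, integration by parts identifies them with $\partial_ph$ and $-\partial_qh$. $\square$

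Two residue computations will be needed. For $r=2$, $\lambda_1=1-\theta t$ with $\theta$ small, $\lambda_2=t$, and the unit circle, we find
$$h=-\pi\mathrm i\,\langle\mathrm{II}_2(p),\mathrm{II}_1(q+\theta p)\rangle.\tag{2.3}$$
For $\lambda_j=(t-t_j)/m_j$ with distinct $t_j$, and a loop around $t_i$ alone, we find
$$h_i=-\pi\mathrm i\sum_{j\ne i}\frac{m_im_j}{(t_i-t_j)^3}\,\langle\mathrm{II}_i(p+t_iq),\mathrm{II}_j(p+t_jq)\rangle.\tag{2.4}$$

## 3. Closed forms

A *differential field* will mean a field that is finitely generated over $\mathbb Q$ and equipped with a derivation. A *realization* is a differential embedding into the meromorphic functions on a disc, or into the meromorphic germs at a point. By Cauchy's existence theorem, every field embedding into $\mathbb C$ is the value, at any prescribed point, of a unique realization at that point.

**Definition 3.1** (Closed form). An extension $E\subset\widetilde E$ of differential fields has *fixed singularities* if there is a finite set $A\subset E$ with the following property. Whenever $E$ is realized on a disc $D$ with all elements of $A$ holomorphic, every extension to a realization of $\widetilde E$ at a point of $D$ continues meromorphically to $D$.

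A *tower* is a finite chain $\mathbb Q=E_0\subset\dots\subset E_m$ of such extensions. A germ of a curve has a *closed form* if its coordinates lie in a realization of a tower.

The following can be adjoined by extensions with fixed singularities.

1. Algebraic functions. Take for $A$ the coefficients and the inverse discriminant of the minimal polynomial.
2. Solutions of monic linear differential equations over $E$. Take for $A$ the coefficients. This covers arbitrary constants, $t$, integrals, exponentials, and Bessel and hypergeometric functions.
3. Elliptic and abelian functions of $a_1,\dots,a_n\in E$. Take $A=\{a_1,\dots,a_n\}$, after adjoining the constants that define the abelian variety. Every realization is a translate of a solution of the same kind.
4. Painlevé transcendents, together with their derivatives, evaluated at a nonconstant $a\in E$. By the Painlevé property, $A=\{a,\,1/a,\,1/(a-1),\,1/a'\}$ suffices once the parameters have been adjoined.

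Inversion of transcendental functions is not among the permitted operations.

Fixed singularities are preserved when both fields are composed with a third differential field, using the same $A$. They are also preserved by substituting for $t$ a nonconstant function $a$ that has already been adjoined: add $a$ and $1/a'$ to $A$, so that $a$ is a local coordinate. By (2.1), a closed form for $\gamma_\alpha$ thus yields one for $\gamma_1$.

Let $k\subset\mathbb R$ be a finitely generated field of definition of $Y$. The geodesic vector field turns
$$K:=k(\mathrm TY^\circ)$$
into a differential field. An initial condition is *generic* if it lies on no proper subvariety defined over $k$. Almost every real initial condition is generic, and its Euclidean geodesic realizes $K$. Hence, if one generic geodesic has a closed form for one $\alpha$, then $K$ lies in a tower.

Such a tower may involve functions that are unrelated to the geodesic. The next result removes them. It adapts the canonical base argument for internality from model theory [15, Chapter 7].

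**Lemma 3.2** (Descent). *Suppose that $K$ lies in a tower, and let $F\subsetneq K$ be a differential subfield. Then there is a $b\in K\setminus F$ such that the differential extension $F\subset F\langle b\rangle$ has fixed singularities.*

This lemma is proved in Appendix A.1.

## 4. The exponential map

**Theorem 4.1** (No closed form). *Let $X$ be an irreducible cone with Zariski dense real points, and let $r\ge2$. Assume that $\sigma_r(X)$ is not a linear space and that $(X,r)$ satisfies the Gauss condition. Then, for every $\alpha>0$ and every generic real initial condition $(x,v)$, the $\alpha$-warped geodesic $t\mapsto\exp_x(tv)$ of $\sigma_r(X)$ has no closed form.*

We first construct a family of geodesics and study its monodromy. Next, we locate the singularities that a closed form would have in this family. Finally, we show that the two descriptions are incompatible.

### 4.1. A family of geodesics

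Fix general real points $x_3,\dots,x_r$ and a general conjugate pair $x_1=\bar x_2$. Put $W:=T_3+\dots+T_r$.

Choose holomorphic immersion germs $X_i$ into $X$ with $X_i(0)=x_i$, for $i\ne2$. For $i\ge3$, the images of their differentials should form a direct sum decomposition of $W$. The image of $\mathrm dX_1(0)$ should complement $W$ in $W+T_1$. Choose also a germ $x(a)$ into $X$ with $x(0)=x_2$, such that $x_2$ and the columns of $\mathrm dx(0)$ form a basis of $T$ modulo $W+T_1$. Set
$$Z_\varepsilon(y):=X_1(y_1)+\sum_{i\ge3}\varepsilon^{-2}\big(X_i(\varepsilon^2y_i)-x_i\big),$$
which is holomorphic in $(y,\varepsilon^2)$, also at $\varepsilon=0$. For $\varepsilon\neq0$ and $\lambda\ne0$,
$$\gamma=\varepsilon^{-2}(x_3+\dots+x_r)+Z_\varepsilon(y)+\lambda x(a)\tag{4.1}$$
parameterizes a branch of $Y$. For $\varepsilon=0$, the last two terms parameterize a branch of $W+\sigma_2(X)$. If $r=2$, then $\varepsilon$ plays no role.

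With $m:=\lambda^2a'$ and $J:=[\,\mathrm dZ_\varepsilon(y)\;\;x(a)\;\;\mathrm dx(a)\,]$, the geodesic equation is
$$(y'',\lambda'',m'/\lambda)=-(J^{\mathsf T}J)^{-1}J^{\mathsf T}\big(\mathrm d^2Z_\varepsilon(y',y')+\lambda^{-3}\mathrm d^2x(m,m)\big).\tag{4.2}$$
It has the solution $y=0$, $a=0$, $\lambda=t$. For $\varepsilon=0$, label the nearby initial data at $t=1$ by Darboux coordinates $(p,q)$ with the linear part of Section 2.3. Use the same labels for all $\varepsilon$, and write $z=(p,q,\varepsilon)$.

Let $g$ be the monodromy along the unit circle. It is holomorphic in $\varepsilon^2$, and $g(z)-z=O(\|(p,q)\|^3)$ by Lemma 2.2. Therefore
$$g(z)=z+G_3+G_4+O(\|z\|^5),$$
where $G_3$ and $G_4$ are homogeneous vector fields in $(p,q)$ alone, of degrees $3$ and $4$. Both are Hamiltonian, because $g$ is symplectic at $\varepsilon=0$. By (2.3),
$$G_3=\pi\mathrm i\,(\partial_qQ,-\partial_pQ),\qquad Q(p,q):=\langle\mathrm{II}_2(p),\mathrm{II}_1(q)\rangle.\tag{4.3}$$

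Since $x_1=\bar x_2$, we have $Q(p,\bar p)=\|\mathrm{II}_2(p)\|^2$. Hence the real-time flow of $G_3$ preserves $\{q=\bar p\}$. There it is a real Hamiltonian flow whose Hamiltonian is invariant under phase rotations, so it preserves $\|p\|$ and volume. It is thus complete and preserves the standard complex Gaussian measure. Let $\mathbb E$ denote the mean over $\{q=\bar p\}$ for this measure.

Define linear functions $\tau$ and $\xi$ of $p$ by
$$p\equiv-\tau x_2+\mathrm dx(0)\,\xi\pmod{W+T_1}.$$
The Gauss condition says that $\xi=0$ exactly on $\ker\mathrm{II}_2$. To first order, the geodesic passes the points of lower rank at time $\tau$ and misses them by $\xi$.

**Lemma 4.2** (Location of the singularities). *There is a constant $C$ such that, with $\delta(z):=C(\|\xi\|+\|z\|^{3/2})$ and for all small $z\ne0$, the solution of (4.2) continues holomorphically to*
$$\delta\le|t-\tau|\le4,\qquad|\arg(t-\tau)|\le3\pi.$$

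This is proved in Appendix A.2. The next lemma shows that a corrected passage time is conserved by $G_3$, but drifts at the next order.

**Lemma 4.3** (Drift). *For a general choice of $x_2$, there is a linear function $\tau_*(p)$ such that*
$$\tau_*=\tau\ \text{ on }\{\xi=0\},\qquad G_3\tau_*=0,\qquad\mathbb E[G_4\tau_*]\ne0.$$

*Proof.* Let $\widehat X$ be the closure of the orthogonal projection of $X$ to $W^\perp$, and let $\hat x_i$ be the image of $x_i$. Then $W+\sigma_2(X)=W\times\sigma_2(\widehat X)$. We have $\dim\widehat X\ge2$, because $\mathrm{II}_2\neq0$.

The tangent spaces of $\widehat X$ at $\hat x_1$ and $\hat x_2$ pair nondegenerately, since they are conjugate. So there is a unique $\omega\in\mathrm T_{\hat x_2}\widehat X$ with
$$w:=\omega-\hat x_1\perp\mathrm T_{\hat x_1}\widehat X.$$
Then $w\perp W+T_1$ and $w\in\ker\mathrm{II}_1$. Also $w\ne0$, because $x_1\notin W+T_2$. Since $\bar w\in\ker\mathrm{II}_2=W+T_1+\mathbb Cx_2$ and $\langle w,\bar w\rangle>0$, we have $\langle x_2,w\rangle\ne0$. Put
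$$\tau_*(p):=-\langle p,w\rangle/\langle x_2,w\rangle.$$
The first claim is now clear, and the second follows from (4.3) and $w\in\ker\mathrm{II}_1$.

*The mean drift.* For an orthonormal basis $(e_j)$ of $T$, let
$$\kappa(\hat x_1,\hat x_2):=\sum_{j,l}\langle\mathrm{II}_1(e_j,e_l),\mathrm{II}_2(e_j,e_l)\rangle.$$
This is a symmetric rational function on $\widehat X\times\widehat X$, homogeneous of degree $-1$ in each argument. It is positive at general conjugate pairs. The fourth moments of the Gaussian measure give $\mathbb E[Q]=2\kappa$.

Set $\varepsilon=0$, and take a curve $\hat x_2(\theta)$ in $\widehat X$ through $\hat x_2$ with velocity $\omega$. Consider the lines $(1-\theta t)\hat x_1+t\hat x_2(\theta)$, with the component of the base line in $W$ left unchanged. Their labels are $(0,\theta w)+O(\theta^2)$. Write $G_4=(-\partial_qh_5,\partial_ph_5)$. The cubic Taylor term of $g$ at these labels then has Hamiltonian
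$$-\pi\mathrm iQ+\theta\langle\partial_qh_5,w\rangle+O(\theta^2).$$
By (2.3), the same Hamiltonian equals $-\pi\mathrm i\,Q_\theta\circ L_\theta$. Here $Q_\theta$ is the quartic of the pair $(\hat x_1,\hat x_2(\theta))$, transported to $T$ by a holomorphic family of complex orthogonal maps, and $L_\theta$ is linear symplectic with $L_0=\mathrm{Id}$.

Differentiate at $\theta=0$. The derivative of $L_\theta$ contributes a Poisson bracket of $Q$ with a quadratic form. This is a derivative along $G_3$, so its mean is zero. Hence
$$\mathbb E\langle\partial_qh_5,w\rangle=-2\pi\mathrm i\,\partial_\omega\kappa,$$
where $\partial_\omega$ acts on the second argument. As $G_4\tau_*=\langle\partial_qh_5,w\rangle/\langle x_2,w\rangle$, it remains to show that $\partial_\omega\kappa\ne0$.

*Nonvanishing.* The vector $\omega$ depends rationally on $(\hat x_1,\hat x_2)$, and conjugate pairs are Zariski dense. So suppose that $\partial_\omega\kappa$ vanishes on all of $\widehat X\times\widehat X$.

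Near a general point $\hat x_1$, orthogonal projection to $\mathrm T_{\hat x_1}\widehat X$ is a chart. Write the image of $\hat x_2$ as $\mu\hat x_1+u$ with $u\perp\hat x_1$. In this chart $\partial_\omega=\partial/\partial\mu$. Thus $\kappa(\hat x_1,\cdot)$ depends only on $u$, and it is homogeneous of degree $-1$ in $u$. It follows that $\kappa$ has order $-1$ along the exceptional divisor of the blow-up of the diagonal.

However, exchanging the two factors fixes this divisor pointwise and reverses its normal direction. A symmetric function must therefore have even order along it. This is a contradiction. $\square$

We also need a rigidity property of (4.3), which is proved in Appendix A.3.

**Lemma 4.4** (Rigidity). *Let $S_\nu$ be finitely many complex symmetric $n\times n$ matrices with common kernel $\mathcal N$. Let $\psi$ be plurisubharmonic on $\mathbb C^n$, with $|\psi(p)|\le C\operatorname{dist}(p,\mathcal N)$ and*
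$$\sum_\nu(p^{\mathsf T}S_\nu p)\,\bar S_\nu\,\partial\psi(p)=0\quad\text{almost everywhere}.$$
*Then $\psi=0$.*

### 4.2. The nearest singularity

Assume from now on, for a contradiction, that $K$ lies in a tower.

Let $\mathbb D=\{|t|<3\}$, and let $\mathbb B$ be a small ball about $z=0$. Evaluating $\varphi\in K$ along (4.1) gives a meromorphic function $\varphi(t,z)$ near $\{1\}\times\mathbb B$, also across $\varepsilon=0$. Call $z$ *generic* if all nonzero $\varphi\in K$ are holomorphic and nonzero at $(1,z)$. This excludes a countable union of proper analytic subsets.

Let $F\subset K$ consist of those $\varphi$ that extend meromorphically to $\mathbb D\times\mathbb B$. It is a differential subfield, and $F\ne K$ because $G_3\ne0$. Take $b\in K\setminus F$ from Lemma 3.2, with its finite set $A\subset F$.

Let $P(t,z)$ be a reduced holomorphic equation for the union of the polar hypersurfaces of the elements of $A$. For generic $z$, the function $b(\cdot,z)$ continues meromorphically along every path in $\mathbb D$ that avoids the zeros of $P(\cdot,z)$.

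Elements of $F$ are single valued, so they satisfy $\varphi(t,g(z))=\varphi(t,z)$. Therefore
$$P(t,g(z))=U(t,z)P(t,z)\tag{4.4}$$
near $(0,0)$, with $U$ holomorphic and nonvanishing.

We recall two classical theorems.

* *Levi.* A meromorphic function on a domain in $\mathbb C^n$ extends to its envelope of holomorphy [9, Theorem 3.6.6].
* *Rothstein.* Let $f(t,z)$ be holomorphic near $(1,z_0)$. Suppose that $f(\cdot,z)$ extends meromorphically to a fixed disc $D$ about $1$, for $z=z_0$ and for almost all nearby $z$. Then $f$ extends meromorphically to a neighborhood of $D\times\{z_0\}$ [10, Theorem 4.1].

Let $R(z)$ be the supremum of all $\rho\le3/2$ such that $b$ extends meromorphically to the product of $\{|t-1|<\rho\}$ and a neighborhood of $z$. By Levi's theorem, $-\log R$ is plurisubharmonic; see [10, Section 4].

**Lemma 4.5.** *For every small generic $z$, there is a zero $t_0$ of $P(\cdot,z)$ with*
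$$|1-t_0|=R(z)\quad\text{and}\quad|t_0-\tau|\le\delta.$$

*Proof.* Let $\Delta=\{|t-\tau|\le\delta\}$. Suppose first that $R(z)>|1-\tau|+\delta$. Then $b$ is meromorphic near $\Delta\times\{z\}$. By Lemma 4.2, it extends to $\mathbb D\times V$ for a neighborhood $V$ of $z$. By the identity theorem, it is single valued on $\{\frac12<|t|<3\}\times\mathbb B$. These two sets form a Hartogs figure, so Levi's theorem gives $b\in F$, which is false.

Hence $R(z)\le|1-\tau|+\delta$. The set $\{|t-1|<R(z)\}\setminus\Delta$ is then connected and avoids the ray from $\tau$ that points away from $1$. On this set, $b$ is given by the branch of the geodesic in Lemma 4.2.

Suppose that the claimed zero does not exist. Then every point of the circle $|t-1|=R(z)$ lies outside $\Delta$ or is not a zero of $P(\cdot,z)$. In both cases $b(\cdot,\tilde z)$ continues to a fixed disc about that point, for all generic $\tilde z$ near $z$. By compactness, these functions extend to a common disc about $1$ of radius greater than $R(z)$. Rothstein's theorem now contradicts the definition of $R(z)$. $\square$

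### 4.3. Proof of Theorem 4.1

Expand $P=P_d+P_{d+1}+\cdots$ into homogeneous polynomials in $(t,z)$, with $P_d\ne0$. By (4.4), $U=1+U_2+U_3+\cdots$. Comparing the terms of degrees $d+2$ and $d+3$ gives
$$\frac{G_3P_d}{P_d}=U_2,\qquad G_3\Big(\frac{P_{d+1}}{P_d}\Big)+\frac{G_4P_d}{P_d}=U_3.\tag{4.5}$$
Outside a proper algebraic subset, the distinct roots $t_j(z)$ of $P_d(\cdot,z)$ are locally holomorphic. Taking residues in $t$ in the first identity shows that $G_3t_j=0$.

*The function $\tau_*$ is a root.* For $s>0$, consider the plurisubharmonic functions
$$\psi_s(z):=s^{-1}\big(\log|1-s\tau_*(z)|-\log R(sz)\big).$$
By Lemma 4.5 and $\tau_*-\tau=O(\|\xi\|)$, they are bounded in absolute value by a constant times $\|\xi\|+s^{1/2}\|z\|^{3/2}$. Along a sequence $s\to0$, they therefore converge almost everywhere to a plurisubharmonic function $\psi$ on the whole $z$-space, with $\psi=O(\|\xi\|)$; see [5, Section 3.2]. By Liouville's theorem, $\psi$ depends only on $p$.

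For almost every $z$, all points $sz$ in the sequence are generic. The corresponding zeros $t_0$ of Lemma 4.5 are $O(s)$, and every accumulation point of $t_0/s$ is a root of $P_d(\cdot,z)$. Hence, for almost every $z$,
$$\psi(z)=\operatorname{Re}\big(t_j(z)-\tau_*(z)\big)\quad\text{for some }j.\tag{4.6}$$

A plurisubharmonic function has locally integrable first derivatives. On the set where it agrees with a smooth function, their gradients agree almost everywhere. Since $G_3t_j=G_3\tau_*=0$, we obtain $G_3\psi=0$ almost everywhere.

Let $S_\nu$ be the component matrices of $\mathrm{II}_2$ in real orthonormal bases of $T$ and $T^\perp$. Those of $\mathrm{II}_1$ are $\bar S_\nu$. By (4.3), $G_3\psi$ is linear in $q$, and its vanishing is the differential equation of Lemma 4.4. The Gauss condition turns $\psi=O(\|\xi\|)$ into the required bound. So $\psi=0$.

By (4.6), $\operatorname{Re}(t_j-\tau_*)$ vanishes on a set of positive measure for some local root $t_j$. Then $t_j-\tau_*$ is constant, and it is zero because it is homogeneous of degree one. Thus $\tau_*$ is a root of $P_d$, say of multiplicity $\mu\ge1$.

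*The function $\tau_*$ cannot be a root.* Take the residue at $t=\tau_*$ in the second identity of (4.5). This gives
$$G_3\chi=\mu\,G_4\tau_*,\qquad\chi:=\operatorname*{Res}_{t=\tau_*}\frac{P_{d+1}}{P_d}.$$
The function $\chi$ is rational in $z$. Replacing it by the constant term of its Laurent series in $\varepsilon$, we may assume that it depends only on $(p,q)$. It is finite almost everywhere on $\{q=\bar p\}$.

Let $\phi_s$ be the flow of $G_3$ on that set. Almost everywhere,
$$\frac{\chi\circ\phi_s-\chi}{s}=\frac\mu s\int_0^s(G_4\tau_*)\circ\phi_{\tilde s}\,\mathrm d\tilde s.$$
As $s\to\infty$, the left side tends to zero in measure, because the flow preserves the Gaussian measure. By the mean ergodic theorem, the right side converges in $L^2$ to a function with mean $\mu\,\mathbb E[G_4\tau_*]$. This mean is nonzero by Lemma 4.3, a contradiction.

Hence $K$ lies in no tower, which proves the theorem. $\square$

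## 5. Quadratures and integrability

A function is *Liouvillian* if it is obtained from $\mathbb C(t)$ by successively adjoining algebraic elements, integrals, and exponentials of integrals. The Euclidean geodesic flow is *meromorphically Liouville integrable* if it has $\dim Y$ functionally independent, Poisson commuting, meromorphic first integrals on $\mathrm TY^\circ$.

**Theorem 5.1** (Rank at least three). *Let $X$ be an irreducible cone with Zariski dense real points, let $r\ge3$, and assume that $\sigma_r(X)$ is not a linear space. Then no generic $\alpha$-warped geodesic of $\sigma_r(X)$ is Liouvillian, for any $\alpha>0$. Moreover, the Euclidean geodesic flow is not meromorphically Liouville integrable.*

*Proof.* Consider a line as in (2.4), with $t_2=0$, $t_3=1$, and general $m_j$. All but finitely many of its points lie in $Y^\circ$. Let $g_2,g_3$ be the monodromies around $t_2,t_3$, and let $\mathfrak g$ be the Lie algebra generated by the Hamiltonian vector fields of $h_2,h_3$. We show that either property would bound the derived length of $\mathfrak g$, and then that there is no such bound.

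*Liouvillian geodesics.* We use the monodromy argument of topological Galois theory [11]. If a generic geodesic is Liouvillian, then by (2.1) $K$ lies in a tower $E_0\subset\dots\subset E_L$ in which each step adjoins an algebraic element, an integral, or an exponential of an integral. Every generic complex geodesic extends to a realization of this tower. That realization continues along all paths avoiding a countable set, and we perturb the two loops to avoid this set.

Let $M$ be the factorial of the largest degree of an algebraic step, or $1$ if there is none. Let $\Gamma_0$ be the free group on the two loops, and let $\Gamma_j$ be generated by the commutators $[a^M,b^M]$ with $a,b\in\Gamma_{j-1}$. By induction, $\Gamma_j$ fixes every branch of $E_j$. Indeed, above a fixed branch of $E_{j-1}$, the group $\Gamma_{j-1}$ acts by translations, by scalings, or by permutations of roots. Since generic geodesics are dense, each word in $\Gamma_L$, evaluated on $g_2,g_3$, is the identity germ.

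If two germs tangent to the identity have leading terms $H$ and $\widetilde H$, the commutator of their $M$th powers starts with $\pm M^2[H,\widetilde H]$. Hence $\mathfrak g$ has derived length at most $L$, independently of the line.

*Integrability.* Morales-Ruiz, Ramis, and Simó [13] proved that, for a meromorphically Liouville integrable system, the differential Galois group of the variational equation of every order along a nonconstant solution has abelian identity component; see also [1, Theorem 3]. The $5$-jets of $g_2,g_3$ are unipotent elements of such a group, so they lie in its identity component and commute. Hence $\mathfrak g$ is abelian.

*No bound exists.* A bound on the derived length is a family of polynomial identities in $h_2/m_2$ and $h_3/m_3$. These functions are polynomial in the $m_j$, so the bound persists at $m_1=1$, $m_2=\dots=m_r=0$. With $u_j=p+t_jq$, the Hamiltonians
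$$\langle\mathrm{II}_1(u_1),\mathrm{II}_2(u_2)\rangle\quad\text{and}\quad\langle\mathrm{II}_1(u_1),\mathrm{II}_3(u_3)\rangle\tag{5.1}$$
would then generate a solvable Lie algebra.

The images of $\mathrm{II}_1$ and $\mathrm{II}_2$ are not orthogonal when $x_1=\bar x_2$ and the other points are real. So they are not orthogonal for a general configuration. Choose a general one with $x_3=\bar x_2$ and the other points real. There is a real $v\in T_1$ for which the matrix $S$ of $\langle\mathrm{II}_1(v),\mathrm{II}_2(\cdot,\cdot)\rangle$ is nonzero. The corresponding matrix for $\mathrm{II}_3$ is $\bar S$.

Since $v\in\ker\mathrm{II}_2\cap\ker\mathrm{II}_3$, both vector fields of (5.1) vanish at $(p,q)=(v,0)$. In the symplectic coordinates $(u_2,u_3)$, their linearizations there are nonzero multiples of
$$\begin{bmatrix}0&0\\S&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&\bar S\\0&0\end{bmatrix}.$$
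By Lie's theorem, nilpotent matrices that generate a solvable Lie algebra are strictly triangular in a common basis. But the trace of the product of these two is $\operatorname{tr}(S\bar S)>0$. This contradiction concludes the proof. $\square$

## 6. Segre–Veronese varieties

Let $X$ be the Segre–Veronese cone in $V=\operatorname{Sym}^{k_1}\mathbb C^{n_1}\otimes\dots\otimes\operatorname{Sym}^{k_d}\mathbb C^{n_d}$, with the Frobenius inner product and all $n_i\ge2$. Let $D=k_1+\dots+k_d$ be the order of the tensors.

**Theorem 6.1** (Classification). *Let $r\ge1$ and $\alpha>0$.*

1. *If $r=1$ or $\sigma_r(X)=V$, then all $\alpha$-warped geodesics of $\sigma_r(X)$ are elementary.*
2. *In all other cases, no generic geodesic is Liouvillian.*
3. *In case 2, no generic geodesic has a closed form, provided that $D=2$, or $r=2$, or $X$ is not $r$-tangentially weakly defective.*

*Proof.* The first statement is proved in [7, Section 3]. Since $X$ spans $V$, the variety $\sigma_r(X)$ is linear only if it equals $V$. The second statement thus follows from Theorem 5.1 for $r\ge3$, and from the third statement for $r=2$.

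For the third statement we apply Theorem 4.1. The last of its three cases was discussed after Definition 2.1.

*Order two.* Here $r<\min n_i$. The projection from $r-1$ general tangent spaces is the cone of rank-1 matrices, or symmetric rank-1 matrices, with $r-1$ fewer rows and columns. At least two rows and two columns remain. Its second fundamental form is $2u_1\otimes u_2$, where $u_1,u_2$ are the variations of the two factors modulo scaling. The kernel is radial, so the Gauss condition holds.

*Rank two and $D\ge3$.* The Gauss condition is invariant under changes of basis, so we may take $x_1=e_1^{\otimes D}$ and $x_2=e_2^{\otimes D}$. Modulo $x_2$, a tangent vector at $x_2$ is given by vectors $u_1,\dots,u_D\perp e_2$, one for each tensor slot, with equal vectors in the slots of one symmetric factor. The second fundamental form of $X$ has components
$$u_j\otimes v_l+v_j\otimes u_l,\qquad j<l.$$
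It lies in $T_1+T_2$ exactly when all components vanish, if $D\ge4$, or when all components lie in $\mathbb C\,e_1\otimes e_1$, if $D=3$.

Let $u\in\ker\mathrm{II}_2$. Taking all $v_j=e_1$ gives $u_j=c_je_1$. For $D\ge4$ it also gives $c_j+c_l=0$ for all $j\ne l$, so $u=0$. For $D=3$, taking $v_l=e_3$ gives $c_j=0$ whenever another slot $l$ has dimension at least three. So the Gauss condition holds unless $D=3$ and at most one slot has dimension at least three.

The remaining spaces are $\operatorname{Sym}^3\mathbb C^2$, which $\sigma_2(X)$ fills, and $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^n$ and $\operatorname{Sym}^2\mathbb C^2\otimes\mathbb C^n$. A general plane in $\mathbb C^2\otimes\mathbb C^2$ or in $\operatorname{Sym}^2\mathbb C^2$ is spanned by two rank-1 matrices. In the last two spaces, $\sigma_2(X)$ is therefore the variety of $4\times n$ or $3\times n$ matrices of rank at most two, which was treated above. $\square$

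In particular, the third statement covers the positive semidefinite $n\times n$ matrices of rank $r$ for $2\le r<n$, as they form an open subset of the real smooth locus.

**Remark 6.2.** We do not know whether Theorem 4.1 holds without the Gauss condition, and we make no claim about Liouville integrability for $r=2$.

## Appendix A. Proof of the technical results

### A.1. Proof of Lemma 3.2

If some $b\in K\setminus F$ is algebraic over $F$, we are done. So assume that $F$ is algebraically closed in $K$. Then $K/F$ is regular, and every extension of $F$ that is algebraically independent from $K$ is linearly disjoint from it.

*Construction of $b$.* Compose the tower with $F$. There is a step $M\subset L$ such that $K$ is linearly disjoint over $F$ from $M$, but not from $L$. Take a shortest list $y_0,\dots,y_n\in L$ that is linearly independent over $F$ and dependent over $K$. Then $y_1,\dots,y_n$ are independent over $K$, and
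$$y_0=b_1y_1+\dots+b_ny_n$$
with all $b_i\in K$ and some $b:=b_i\notin F$.

Consider the $n$-fold tensor power of $KL$ over $K$, which is a reduced differential ring. Denote the copy of $y_i$ in factor $l$ by $y_i^{(l)}$. The determinant $\det(y_i^{(l)})_{1\le i,l\le n}$ is nonzero, so some minimal prime does not contain it. Minimal primes are differential ideals in characteristic zero. The fraction field of the quotient is thus a differential field, in which the copies of $KL$ are algebraically independent over $K$.

Put $H=M^{(1)}\cdots M^{(n)}$ and $\widetilde H=L^{(1)}\cdots L^{(n)}$. Then:

* $H$ is algebraically independent, and hence linearly disjoint, from $K$ over $F$;
* $H\subset\widetilde H$ has fixed singularities, say with finite set $A_H$;
* $F\langle b\rangle\subset\widetilde H$, by Cramer's rule.

*Removal of $H$.* Choose finitely generated $\mathbb Q$-algebras $\mathcal O_F\subset\mathcal O_H$ that are stable under the derivation, have fraction fields $F$ and $H$, and satisfy $A_H\subset\mathcal O_H$. After localizing, $\operatorname{Spec}\mathcal O_H\to\operatorname{Spec}\mathcal O_F$ is smooth and surjective. Let $A$ be a finite set of generators of $\mathcal O_F$.

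Realize $F$ on a disc $D$ with $A$ holomorphic. This is an integral curve $c$ in $\operatorname{Spec}\mathcal O_F(\mathbb C)$. Given $t_0\in D$, take a small open subset of the fiber above $c(t_0)$. The integral curves through it exist on a common disc $D_0\ni t_0$. At every $t\in D_0$, they fill a nonempty open subset of the fiber above $c(t)$.

Now extend the realization of $F$ to $F\langle b\rangle$ at some $t_1\in D_0$. Since this field is countable, after moving $t_1$ slightly, evaluation at $t_1$ embeds it in $\mathbb C$. The ring $\mathcal O_H\otimes_{\mathcal O_F}F\langle b\rangle$ is a countable domain, and each of its nonzero elements vanishes on a nowhere dense subset of the fiber above $c(t_1)$. By Baire's theorem, one of our integral curves extends the evaluation to an embedding of $HF\langle b\rangle$ in $\mathbb C$.

Extend this embedding to $\widetilde H$ and take the corresponding realization at $t_1$. By uniqueness, it restricts to the given realization of $F\langle b\rangle$ and to the chosen integral curve on $H$. As $A_H$ is holomorphic on $D_0$, the field $\widetilde H$ continues meromorphically to $D_0$, and so does $F\langle b\rangle$.

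The disc $D_0$ does not depend on the branch of $b$. Hence $F\langle b\rangle$ continues along all paths in $D$, and the monodromy theorem concludes the proof. $\square$

### A.2. Proof of Lemma 4.2

Let $\eta=\|\xi\|+\|z\|^{3/2}$ and $\rho=|t-\tau|$. On the compact part $1\le\rho\le4$ of the region, the solution exists by dependence on initial data. Linearizing (4.1) shows that, on this part,
$$y,\,y',\,a=O(\|z\|),\qquad m=-\xi+O(\|z\|^2),\qquad\lambda=(1+\beta)(t-\tau)+O(\|z\|^2),$$
where $\beta=O(\|z\|)$ is independent of $t$. The last estimate may be differentiated.

Move inward along a ray from $\rho=1$ to $\rho=C\eta$, for as long as $(y,a)$ stays in a fixed small ball and
$$\rho/2\le|\lambda|\le2\rho,\qquad\|m\|\le2\eta,\qquad\|y'\|\le\|z\|^{7/8}+\eta/\rho.$$
Under these conditions, the right side of (4.2) is $O(\|z\|^{7/4}+\eta^2/\rho^3)$, with constants independent of $C$. Integration gives
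$$y'=O(\|z\|+\eta^2/\rho^2),\qquad y,\,a=O(\|z\|+\eta/\rho),$$
and
$$\|m+\xi\|+|\lambda-(1+\beta)(t-\tau)|=O(\|z\|^{7/4}+\eta^2/\rho).$$
We have $\eta/\rho\le1/C$ and $\|z\|^{7/4}=o(\eta)$. Choosing first $C$ large and then $z$ small, all the conditions hold strictly. They therefore persist until $\rho=C\eta=\delta$. $\square$

### A.3. Proof of Lemma 4.4

Write $\mathcal L(v)=\sum_{j,l}v_j\bar v_l\,\partial_j\bar\partial_l\psi$ for the Levi form, which is a nonnegative measure. Multiply the differential equation by $\bar p^{\mathsf T}e^{-\|p\|^2}$ and integrate. This is legitimate because $\psi$ is a tempered distribution. We get
$$0=\sum_{\nu,j,l}\int p_l\,(S_\nu p)_l\,\overline{(S_\nu p)_j}\;\partial_j\psi\;e^{-\|p\|^2}.$$
Use $p_le^{-\|p\|^2}=-\bar\partial_le^{-\|p\|^2}$ and integrate by parts. The derivative falls on $\partial_j\psi$ or on $\overline{(S_\nu p)_j}$. In the second case, integrate by parts once more in the same way. With the standard basis $(e_l)$, the result is
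$$0=\sum_\nu\int\Big(\mathcal L(\overline{S_\nu p})+\sum_l\mathcal L(\bar S_\nu e_l)\Big)e^{-\|p\|^2}.$$
All terms are nonnegative, so $\mathcal L$ vanishes on the columns of the $\bar S_\nu$. These span the Hermitian complement of $\mathcal N$.

On each translate of $\mathcal N$, the function $\psi$ is bounded and hence constant. So $\mathcal L$ vanishes on $\mathcal N$ too, and $\psi$ is pluriharmonic. By the growth bound, $\psi=\operatorname{Re}(c^{\mathsf T}p)$ for a vector $c$ that annihilates $\mathcal N$.

Taking the divergence of the differential equation now gives $\sum_\nu S_\nu\bar S_\nu c=0$. Multiplying by $\bar c^{\mathsf T}$ yields $\bar S_\nu c=0$ for all $\nu$. Thus $\bar c\in\mathcal N$, so $c^{\mathsf T}\bar c=0$ and $\psi=0$. $\square$
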